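# A distribution-free Stein–Haff inequality and eigenvalue shrinkage of affine equivariant inverse scatter estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V$ be an affine equivariant scatter statistic computed from elliptical observations, independent or not, in dimension $p\ge2$. We prove an inequality that replaces the Stein–Haff identity for a family of spectral filters of $V$, ranging from ridge filters to eigenprojectors. It uses orthogonal invariance only. Suppose that $V$ is nonsingular, that $V^{-1}$ has finite entropy risk, and that $V$ is not almost surely proportional to the scatter matrix $\Sigma$. We then obtain ridge mixtures and Stein type estimators of $\Sigma^{-1}$ that dominate every multiple of $V^{-1}$ under entropy loss. Their weights are determined by the law of $V$ at $\Sigma=I$. Their maximum risk exceeds the minimax risk among estimators based on $V$ by at most an explicit remainder, which is $O(1/p)$ under a moment bound involving the condition number. The inequality also gives a moment-free bound for principal subspaces, in which $V$ may be singular.

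*AMS subject classifications:* 62H12, 62C20, 62F35, 60B20.

*Keywords:* Affine equivariance; Elliptically symmetric distributions; Entropy loss; Inverse scatter matrix; Maximum principle; Ridge estimator; Stein–Haff identity; Tyler's estimator.

## 1. Introduction

Estimates of an inverse covariance matrix are routinely improved by correcting their eigenvalues. Finite-sample proofs that such a correction lowers the risk at every parameter value mostly rest on the identity of Stein [24] and Haff [10] for the Wishart distribution. Classical results of this kind include those of Efron and Morris [6], Dey and Srinivasan [5] and Perron [21]. For the precision matrix under entropy loss, Krishnamoorthy and Gupta [15] proposed a Stein type estimator, shown to be minimax for $p=2$ by Perron [22] and for $p=3$ by Sheena [23].

Kubokawa and Srivastava [17] carried the identity to elliptical models, and Fourdrinier, Mezoued and Wells [9] used it to estimate the inverse scatter matrix under quadratic loss. Three limitations of [9] motivate this article. First, the whole sample is a single elliptical vector, so the observations are independent only in the normal case. Second, the statistic being corrected is the sample covariance matrix, although with heavy tails one would prefer an estimator such as that of Maronna [19] or Tyler [28]. Third, as its authors point out, their conditions exclude the $t$-distributions, and their class of estimators excludes the ridge estimators that Kubokawa and Inoue [16] studied asymptotically.

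Shrinkage outside the Wishart setting has been analysed through large-dimensional limits [2,4,7,18] and mean squared error calculations for linear shrinkage [20]. Here we seek finite-sample dominance without using a density. Let

$$X_i=\theta+\Sigma^{1/2}Z_i,\qquad i=1,\dots,n,\tag{1.1}$$

be $p$-dimensional, $p\ge2$, where $(OZ_1,\dots,OZ_n)$ has the same law for every orthogonal $O$. This covers both independent and jointly elliptical samples. Let $V$ be affine equivariant, meaning that replacing each $X_i$ by $GX_i+b$ turns $V$ into $GVG^\top$. Then

$$V=\Sigma^{1/2}W\Sigma^{1/2},\qquad OWO^\top\overset{d}{=}W\ \text{ for all orthogonal }O,\tag{1.2}$$

and the law of $W$ is free of $(\theta,\Sigma)$. Only (1.2) is used below.

We estimate $\Sigma^{-1}$ under the entropy loss

$$L(\hat\Sigma^{-1},\Sigma^{-1})=\operatorname{tr}(\hat\Sigma^{-1}\Sigma)-\log\det(\hat\Sigma^{-1}\Sigma)-p,\tag{1.3}$$

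with risk $R(\hat\Sigma^{-1},\Sigma^{-1})$. The usual estimators $aV^{-1}$ have finite risk exactly when

$$W\text{ is a.s. positive definite},\qquad E\operatorname{tr}W^{-1}<\infty,\qquad E|\log\det W|<\infty .\tag{1.4}$$

The best of them has $a=p/E\operatorname{tr}W^{-1}$ and constant risk

$$R_0=p\log\big(E\operatorname{tr}W^{-1}/p\big)+E\log\det W .$$

The group arguments of James and Stein [13] and Takemura [25] carry over to (1.2) and give minimax estimators. However, the first depends on the coordinate system, and the second requires an integral over the orthogonal group for each data set. Neither argument bounds the risk of a ridge or Stein type estimator.

To define these estimators, fix $\beta\in[1,\infty)$. For an integer $1\le k<p$ and a positive semidefinite $M$ of rank greater than $k$, set

$$\Pi_k(M)=M^\beta(M^\beta+\lambda_kI)^{-1},\qquad\text{where }\lambda_k>0\text{ solves }\operatorname{tr}\Pi_k(M)=k.\tag{1.5}$$

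For $\beta=1$, this choice of ridge parameter appears in Tsukuma [27]. We also allow $\beta=\infty$, defined by the limit. Then $\Pi_k(M)$ is the projector on the $k$ leading eigenvectors, with tied eigenvalues sharing their weight equally. Put $\Pi_p=I$. For constants $d_1\ge\dots\ge d_p>d_{p+1}=0$, consider

$$\hat\Sigma_d^{-1}=\sum_{k=1}^p(d_k-d_{k+1})\,V^{-1}\Pi_k(V).\tag{1.6}$$

For $\beta=1$ this is the ridge mixture $d_pV^{-1}+\sum_{k<p}(d_k-d_{k+1})(V+\lambda_kI)^{-1}$. For $\beta=\infty$ and $V=H\operatorname{diag}(l_i)H^\top$ with $l_1>\dots>l_p$, it is the Stein type estimator $H\operatorname{diag}(d_i/l_i)H^\top$.

Under (1.4), we give one choice of $d$, depending on the law of $W$, for which (1.6) has risk uniformly below $R_0$ for every $\beta\in[1,\infty]$. The only exception is when $W$ is almost surely a multiple of $I$. The new tool is a lower bound on the expected filter of a product of orthogonally invariant matrices. We obtain it by integrating by parts on the orthogonal group and then applying a maximum principle in the eigenvalue gaps.

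Section 2 states this inequality and derives the dominance theorem. Section 3 shows that the inequality is nearly sharp and compares the resulting risk with the minimax risk. Section 4 treats several elliptical models, and Section 5 contains concluding remarks. The technical proofs are in the Appendix.

Throughout, $\|\cdot\|$ is the Frobenius norm and $M_{[k]}$ is the leading $k\times k$ block of $M$. The ratio of the largest to the smallest eigenvalue of $M$ is $\kappa(M)$. We write $A+t$ for $A+tI$. A random matrix is called *invariant* if its law is unchanged by orthogonal conjugation.

## 2. Orthogonally invariant estimators

For positive definite $A$ and $1\le k<p$, let $\mu_k$ be the probability measure on $(0,\infty)$ given by

$$\mu_k(dt)\propto\frac{t^{p-k-1}}{\det(A+t)}\,dt,$$

and write $\langle\cdot\rangle_k$ for integration against it. Define

$$\Psi_k(A)=\langle A(A+t)^{-1}\rangle_k,\qquad s_k(A)=\langle\operatorname{tr}(A+t)^{-1}\rangle_k,\tag{2.1}$$

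with $s_0=0$ and $s_p(A)=\operatorname{tr}A^{-1}$. Integrating the derivative of $t^m/\det(A+t)$ for $m=p-k$, $p-k+1$ and $p-k-1$ gives, respectively,

$$\operatorname{tr}\Psi_k=k,\tag{2.2}$$

$$\operatorname{tr}\{A(I-\Psi_k)\}=(k-1)\langle t\rangle_k\qquad(k\ge2),\tag{2.3}$$

$$s_k=(p-k-1)\langle1/t\rangle_k=(p-k-1)/\langle t\rangle_{k+1}\qquad(k\le p-2).\tag{2.4}$$

The following theorem is proved in Appendices A.1 and A.2.

**Theorem 2.1.** *Let $1\le k<p$ and $\beta\in[1,\infty]$. Let $A$ be a fixed positive definite matrix, and let $B$ be an invariant positive semidefinite matrix whose rank exceeds $k$ almost surely. For every nondecreasing function $h$ on $(0,\infty)$,*

$$E\operatorname{tr}\big\{h(A)\,\Pi_k(A^{1/2}BA^{1/2})\big\}\ \ge\ \operatorname{tr}\{h(A)\,\Psi_k(A)\}.\tag{2.5}$$

The right side of (2.5) does not involve $B$. In our main application, $B$ is a random rotation of the unknown $\Sigma$. Set

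$$c_k=E\,s_k(W),\qquad\gamma_i=c_i-c_{i-1}.$$

**Corollary 2.1 (Stein–Haff type inequality).** *Under (1.2) and (1.4), for every $\Sigma$, every $\beta\in[1,\infty]$ and $1\le k\le p$,*

$$E\operatorname{tr}\{\Sigma V^{-1}\Pi_k(V)\}\le c_k .$$

**Proof.** The case $k=p$ is an equality. For $k<p$, let $G=\Sigma^{1/2}W^{1/2}$. Then $V=GG^\top$ and $\Pi_k(V)=G\,\Pi_k(G^\top G)\,G^{-1}$, so that

$$\operatorname{tr}\{\Sigma V^{-1}\Pi_k(V)\}=\operatorname{tr}\{W^{-1}\Pi_k(W^{1/2}\Sigma W^{1/2})\}.$$

Represent $W$ as $OAO^\top$, with $A$ diagonal and $O$ an independent Haar orthogonal matrix. The right side becomes $\operatorname{tr}\{A^{-1}\Pi_k(A^{1/2}BA^{1/2})\}$ with $B=O^\top\Sigma O$. Apply (2.5) conditionally on $A$, with $h(x)=-1/x$. □

The next lemma is proved in Appendix A.4.

**Lemma 2.1.** *Under (1.2) and (1.4), $0<\gamma_1\le\dots\le\gamma_p$ and $\sum_i\gamma_i=E\operatorname{tr}W^{-1}$. The $\gamma_i$ are all equal only if $W$ is almost surely a multiple of $I$.*

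**Theorem 2.2.** *Assume (1.2) and (1.4), and let $\beta\in[1,\infty]$. For every $\Sigma$ and all $d_1\ge\dots\ge d_p>0$,*

$$R(\hat\Sigma_d^{-1},\Sigma^{-1})\le\sum_{i=1}^p(d_i\gamma_i-\log d_i-1)+E\log\det W.\tag{2.6}$$

*In particular, the choice $d_i=1/\gamma_i$ has risk at most*

$$R_1=\sum_{i=1}^p\log\gamma_i+E\log\det W .$$

*Unless $W$ is almost surely a multiple of $I$, we have $R_1<R_0$, so this estimator strictly dominates every $aV^{-1}$.*

**Proof.** Put $w_k=d_k-d_{k+1}\ge0$. Corollary 2.1 gives

$$E\operatorname{tr}(\hat\Sigma_d^{-1}\Sigma)\le\sum_kw_kc_k=\sum_id_i\gamma_i .$$

The matrices $\Pi_k(V)$ commute, have eigenvalues in $[0,1]$, and have trace $k$. Hence any $m$ eigenvalues of $V\hat\Sigma_d^{-1}=\sum_kw_k\Pi_k(V)$ sum to at most

$$\sum_kw_k\min(k,m)=d_1+\dots+d_m,$$

with equality for $m=p$. These eigenvalues are thus majorized by $d$, and $\det(V\hat\Sigma_d^{-1})\ge\prod_id_i$. Since $\det V=\det\Sigma\,\det W$, (2.6) follows. The remaining claims follow from Lemma 2.1 and the arithmetic–geometric mean inequality. □

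**Remark 2.1.** The law of $W$ need not be known exactly. If $\prod_id_i=1$, then (2.6) shows that $a\hat\Sigma_d^{-1}$ dominates $aV^{-1}$ for every $a>0$ whenever $\sum_kw_kc_k/c_p<1$. Upper bounds on the ratios $c_k/c_p$ are enough to check this.

**Remark 2.2.** The matrix $V^{-1}$ satisfies (1.2) with $(\Sigma^{-1},W^{-1})$ in place of $(\Sigma,W)$. If $W^{-1}$ satisfies (1.4), Theorem 2.2 and Section 3 therefore also apply to estimating $\Sigma$ under Stein's loss.

Exchanging the roles of $\Sigma$ and $W$ in Theorem 2.1 gives a bound in which the law of $W$ does not appear. Condition (1.4) is not needed, and $V$ may be singular.

**Corollary 2.2.** *Assume (1.2), with $V$ of rank greater than $k\ge2$ almost surely. Let $\sigma_1\ge\dots\ge\sigma_p>0$ be the eigenvalues of $\Sigma$. For $\beta\in[1,\infty]$ and $0\le r\le k-2$,*

$$E\operatorname{tr}\{\Sigma(I-\Pi_k(V))\}\le\Big(1+\frac r{k-r-1}\Big)\sum_{i>r}\sigma_i .$$

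**Proof.** Take $A=\Sigma$, $B=W$ and $h(x)=x$ in (2.5). The left side above is then at most

$$\rho=\Big\langle\sum_i\frac{\sigma_it}{\sigma_i+t}\Big\rangle_k\le r\langle t\rangle_k+\sum_{i>r}\sigma_i .$$

By (2.3), $\langle t\rangle_k=\rho/(k-1)$. Solving for $\rho$ gives the result. □

For $\beta=\infty$, this bounds the population scatter missed by the $k$ leading sample principal components. The constant is the one obtained by Halko, Martinsson and Tropp [11] for projection on the span of $k$ Gaussian vectors.

## 3. James–Stein type estimators and the minimax risk

Let $b_0=0$ and

$$b_k=E\operatorname{tr}\big\{(W_{[k]})^{-1}\big\},\qquad\tau_i=b_i-b_{i-1},\qquad R_*=\sum_{i=1}^p\log\tau_i+E\log\det W .$$

The following fact comes from the classical argument of [13,14]. Since we assume no density, a proof is included in Appendix A.5.

**Proposition 3.1.** *Assume (1.2) and (1.4), and let $V=TT^\top$ be the Cholesky decomposition. The estimator $T^{-\top}\operatorname{diag}(1/\tau_i)T^{-1}$ has constant risk $R_*$, and $R_*$ is the minimax risk among estimators based on $V$.*

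To compare $\gamma$ with $\tau$, let $Y$ be a uniformly distributed $p\times k$ matrix with orthonormal columns. Let $P_k(A)$ be the orthogonal projector on the range of $A^{1/2}Y$. Then

$$\operatorname{tr}\{A^{-1}P_k(A)\}=\operatorname{tr}(Y^\top AY)^{-1}.\tag{3.1}$$

This projector is the limit of $\Pi_k(A^{1/2}BA^{1/2})$ for $B=YY^\top+\eta I$ as $\eta\downarrow0$, a regime related to the infinitely dispersed eigenvalues of Takemura and Sheena [26]. No lower bound in (2.5) that holds for all $B$ can therefore exceed $E\operatorname{tr}\{h(A)P_k(A)\}$. The next result, proved in Appendix A.3, measures how close Theorem 2.1 comes to this value.

**Proposition 3.2.** *Let $A$ be positive definite, $1\le k<p$, and $h$ nondecreasing. Put*

$$\varepsilon(A)=\frac{2\kappa(A)^3}{(p-1)(p+2)+2\kappa(A)^3}\le\frac{2\kappa(A)^3}{p(p+1)}.$$

*Then, with $\varepsilon=\varepsilon(A)$,*

$$(1-\varepsilon)E\operatorname{tr}\{h(A)P_k(A)\}+\varepsilon\frac kp\operatorname{tr}h(A)\ \le\ \operatorname{tr}\{h(A)\Psi_k(A)\}\ \le\ E\operatorname{tr}\{h(A)P_k(A)\}.\tag{3.2}$$

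We also need a comparison that does not involve the condition number. It is proved in Appendix A.4.

**Lemma 3.1.** *Under (1.2) and (1.4), $0<\tau_1\le\dots\le\tau_p$, and $c_k\le k\,b_{k+2}/(k+2)$ for $1\le k\le p-2$.*

**Theorem 3.1.** *Assume (1.2) and (1.4). Let $\beta\in[1,\infty]$ and $d_i=1/\gamma_i$. Then*

$$0\le\sup_\Sigma R(\hat\Sigma_d^{-1},\Sigma^{-1})-R_*\le R_1-R_*\le\min\left\{2\log\frac{\tau_p}{\tau_1},\ \ \frac{2\,E[\kappa(W)^3\operatorname{tr}W^{-1}]}{p(p+1)\,E[1/W_{11}]}\right\}.\tag{3.3}$$

*In particular, the excess over the minimax risk is $O(1/p)$ along any sequence of models in which $E[\kappa(W)^3\,p^{-1}\operatorname{tr}W^{-1}]/E[1/W_{11}]$ stays bounded.*

**Proof.** The first two inequalities are Proposition 3.1 and Theorem 2.2. Take $h(x)=-1/x$ in (3.2), use (3.1), and average over the eigenvalues of $W$. This gives

$$0\le c_k-b_k\le E[\varepsilon(W)\operatorname{tr}W^{-1}].\tag{3.4}$$

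Also $c_p=b_p$. By summation by parts and the monotonicity of $\tau$,

$$R_1-R_*\le\sum_i\frac{\gamma_i-\tau_i}{\tau_i}=\sum_{k<p}(c_k-b_k)\Big(\frac1{\tau_k}-\frac1{\tau_{k+1}}\Big)\le\frac{E[\varepsilon(W)\operatorname{tr}W^{-1}]}{\tau_1}.\tag{3.5}$$

Since $\tau_1=E[1/W_{11}]$, this is at most the second term of the minimum.

For the first term, Lemma 3.1 gives $\gamma_1+\dots+\gamma_k\le\tau_3+\dots+\tau_{k+2}$ for $k\le p-2$. The weights $1/\tau_{i+2}$ are positive and nonincreasing, so summation by parts yields

$$\sum_{i\le p-2}\log\frac{\gamma_i}{\tau_{i+2}}\le\sum_{i\le p-2}\frac{\gamma_i-\tau_{i+2}}{\tau_{i+2}}\le0 .$$

By Lemma 2.1 and (3.4), $\gamma_{p-1}\le\gamma_p\le\tau_p$. Therefore

$$R_1-R_*\le2\log\tau_p-\log\tau_1-\log\tau_2\le2\log(\tau_p/\tau_1).\qquad\square$$

**Remark 3.1.** By (2.6) and (3.5), the second bound in (3.3) also holds for the excess risk of (1.6) with the James–Stein constants $d_i=1/\tau_i$.

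## 4. Elliptically symmetric distribution examples

The constants $c_k$ are expectations at $\Sigma=I$ of ratios of one-dimensional integrals. They are computed once for a given statistic, sample size and distribution.

**Example 4.1 (jointly elliptical samples).** Take the model of [9], with $V=S=UU^\top$ and $U$ of size $p\times n$, and assume (1.4). The matrix $W/\operatorname{tr}W$ is independent of $\operatorname{tr}W$, and its law does not depend on the density generator. Since $s_k$ is homogeneous, the ratios $c_k/c_p$ do not depend on the generator either.

Let $d_i\propto1/\gamma_i$ with $\prod_id_i=1$. By Remark 2.1, $a\hat\Sigma_d^{-1}$ dominates $aS^{-1}$ under (1.3) for every $a>0$ and every such generator. The $t$-distributions are included when $n\ge p+2$. In the normal case,

$$b_k=\frac k{n-k-1},\qquad\tau_i=\frac{n-1}{(n-i)(n-i-1)},\tag{4.1}$$

and the choice $\beta=\infty$, $d_i=1/\tau_i$ gives the estimator of [15].

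**Example 4.2 (independent variance mixtures).** Let $X_i=\sqrt{v_i}\,\Sigma^{1/2}\xi_i$, where the $\xi_i$ are independent standard normal vectors. Let the $v_i>0$ be i.i.d. and independent of the $\xi_i$. Take $V=\sum_iX_iX_i^\top$, and let $p,n\to\infty$ with $p/n\to y\in(0,1)$. Assume that $E[1/v_1]<\infty$ and $E[v_1^\alpha]<\infty$ for some $\alpha>0$. This covers every multivariate $t$-distribution, including the Cauchy.

Let $\Lambda=\operatorname{diag}(v_i)$, and let $H_k$ consist of the first $k$ columns of an independent $n\times n$ Haar matrix. The polar decomposition of a Gaussian matrix gives

$$b_k=\frac{k\,e_k}{n-k-1},\qquad e_k=E\big[\{(H_k^\top\Lambda H_k)^{-1}\}_{11}\big].$$

The sequence $e_k$ is nondecreasing and bounded by $e_n=E[1/v_1]$. Together with the $\alpha$th moment, this gives (1.4) for $n\ge p+2$.

It also shows that $b_k/b_p$ is at most its normal value. Hence $\tau/b_p$ majorizes its normal counterpart, and (4.1) gives

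$$\liminf\frac{R_0-R_*}p\ \ge\ \zeta(y):=-2-\frac{2-y}y\log(1-y)>0 .$$

By Jensen's inequality, $e_1\ge E[1/\max_iv_i]\ge(nE v_1^\alpha)^{-1/\alpha}$. Thus $\tau_p/\tau_1\le b_p/b_1$ grows at most polynomially. By Theorem 3.1, the estimator with $d_i=1/\gamma_i$ improves on the best $aV^{-1}$ by at least $\{\zeta(y)-o(1)\}p$ at every $\Sigma$. Its maximum risk is within $O(\log p)$ of $R_*$.

Suppose further that the $v_i$ lie in a fixed compact subinterval of $(0,\infty)$, as for contaminated normal distributions. Then $W$ lies between two fixed multiples of a standard Wishart matrix $W_0$. The Gaussian singular value bounds in [11, Section 10] give

$$E[\lambda_{\max}(W_0)^3\lambda_{\min}(W_0)^{-4}]=O(1/n).$$

Hence the maximum risk is within $O(1/p)$ of $R_*$.

**Example 4.3 (robust scatter statistics).** Theorems 2.2 and 3.1 apply to affine equivariant M-estimators, S-estimators and minimum covariance determinant estimators whenever (1.4) holds.

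Tyler's estimator [28] has a further property. Suppose the observations are independent and elliptical, with a known centre that carries no mass, and normalize $\det V=\det\Sigma=1$. Then $W$ is a function of $n$ independent uniform directions. Both condition (1.4) and the constants $\gamma_i$ therefore depend on $(n,p)$ alone. For every $(n,p)$ at which the estimator exists and (1.4) holds, one ridge mixture dominates all its multiples $aV^{-1}$ simultaneously over all radial laws. No moment assumption on the observations is needed.

## 5. Concluding remarks

For nonsingular statistics with finite entropy risk, improvement by the estimators (1.6) follows from equivariance alone. Independence, tail behaviour and the choice of statistic enter only through the constants $\gamma_i$.

We have not proved exact minimaxity. The proof of Theorem 2.1 discards a variance term through Jensen's inequality, and Proposition 3.2 bounds the cost. We conjecture that for $\beta=\infty$ the right side of (2.5) can be replaced by $E\operatorname{tr}\{h(A)P_k(A)\}$. The choice $d_i=1/\tau_i$ would then be minimax under (1.2) and (1.4).

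The minimax comparison concerns estimators based on $V$, which need not be a sufficient statistic. The dominance results do not address the quadratic loss of [9]. For singular $V$, our only statistical conclusion is Corollary 2.2.

## Appendix

### A.1. Differential expressions

In this subsection $\beta<\infty$ and $M$ is positive definite. By the implicit function theorem, $\Pi=\Pi_k(M)$ is a smooth function of $M$. Put $D=\Pi-\Pi^2$, and for symmetric $F$ define

$$\mathcal H(F)=\frac d{ds}\Big|_{s=0}\operatorname{tr}\big\{F\,\Pi_k(e^{sF/2}Me^{sF/2})\big\}.$$

**Lemma A.1.** *For every symmetric $F$,*

$$\mathcal H(F)\ge\operatorname{tr}\{F\Pi F(I-\Pi)\}-\frac{\{\operatorname{tr}(DF)\}^2}{\operatorname{tr}D}.$$

**Proof.** Work in an eigenbasis of $M$. Denote the eigenvalues of $M$, $\Pi$ and $D$ by $l_r$, $\pi_r$ and $D_r$. Apply the divided difference formula for the derivative of a matrix function [1, Chapter V], and determine the variation of $\lambda_k$ from the trace constraint. This gives

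$$\mathcal H(F)=\sum_{r\ne s}\frac{(l_r+l_s)(\pi_r-\pi_s)}{2(l_r-l_s)}F_{rs}^2+\beta\Big\{\sum_rD_rF_{rr}^2-\frac{(\sum_rD_rF_{rr})^2}{\sum_rD_r}\Big\}.$$

When $l_r=l_s$, the coefficient of $F_{rs}^2$ is read as $\beta D_r\ge D_r$. When $l_r>l_s$, the condition $\beta\ge1$ gives

$$\frac{l_r+l_s}{l_r-l_s}(\pi_r-\pi_s)\ge\frac{l_r^\beta+l_s^\beta}{l_r^\beta-l_s^\beta}(\pi_r-\pi_s)=\pi_r(1-\pi_s)+\pi_s(1-\pi_r).$$

The term in braces is nonnegative by the Cauchy–Schwarz inequality, so its factor $\beta$ may be replaced by 1. Summing proves the lemma. □

For $1\le j<p$, let $Q$ be the projector on the first $j$ coordinates and let $Q'=I-Q$. Put $F_{im}=e_ie_m^\top+e_me_i^\top$, where the $e_i$ now denote the coordinate vectors, and define

$$q_j(x)=(p-j)x+j(k-x)-2x(k-x).$$

**Lemma A.2.** *With $N=\operatorname{tr}(Q\Pi)$,*

$$2\mathcal H(Q)+\sum_{i\le j<m}\mathcal H(F_{im})\ge q_j(N).$$

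**Proof.** Let $y=\operatorname{tr}(QD)$ and $z=\operatorname{tr}(Q'D)$. Direct calculation gives

$$\begin{aligned}\operatorname{tr}\{F_{im}\Pi F_{im}(I-\Pi)\}&=\Pi_{ii}+\Pi_{mm}-2\Pi_{ii}\Pi_{mm}-2\Pi_{im}^2,\\ \operatorname{tr}\{Q\Pi Q(I-\Pi)\}&=y+\|Q\Pi Q'\|^2.\end{aligned}\tag{A.1}$$

In the combination under study, the terms $\Pi_{im}^2$ cancel. By Lemma A.1, the left side of the claim is at least

$$q_j(N)+\frac{2yz-4\|QDQ'\|^2}{y+z}.$$

It remains to show that $2\|QDQ'\|^2\le yz$.

Fix $r$, and let $\xi$ be a sum of independent Bernoulli variables with parameters $\pi_s$, $s\ne r$. Its mean is $k-\pi_r$. Since $k$ is an integer, $E[(\xi-k)(\xi-k+1)]\ge0$, which reads $\sum_{s\ne r}D_s\ge D_r$.

Consequently $C=2D/\operatorname{tr}D$ has trace 2 and eigenvalues in $[0,1]$. It is therefore a convex combination of projectors of rank two. The function

$$C\longmapsto2\|QCQ'\|^2-\operatorname{tr}(QC)\{2-\operatorname{tr}(QC)\}$$

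is convex, so it suffices to show that it is nonpositive at such a projector. There $QCQ$ has rank at most two, and with $x=\operatorname{tr}(QC)$,

$$\|QCQ'\|^2=x-\|QCQ\|^2\le x-x^2/2.\qquad\square$$

### A.2. A maximum principle and the proof of Theorem 2.1

Let $A=\operatorname{diag}(a_1,\dots,a_p)$ with $a_1\ge\dots\ge a_p>0$. The functions below are unchanged when $A$ is rescaled. We regard them as functions of the gaps $g_j=\log(a_j/a_{j+1})\ge0$. The derivative $\partial_j=\partial/\partial g_j$ corresponds to scaling $a_1,\dots,a_j$ together.

For $a_i>a_m$, put $\omega_{im}=(a_i+a_m)/(a_i-a_m)$. For a vector function $u=(u_0,\dots,u_p)$, define at points where $g_j>0$

$$\mathcal C_j[u]=\sum_{i\le j<m}\omega_{im}\{(u_i-u_{i-1})-(u_m-u_{m-1})\},\qquad\mathcal E_j[u]=2\partial_ju_j+\mathcal C_j[u]-q_j(u_j).$$

The next lemma adapts the usual comparison argument for cooperative systems.

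**Lemma A.3.** *Let $u$ be continuously differentiable on a box $\prod_{j<p}[0,g_j^*]$, with $u_0=u_p=0$. Suppose that, for some constants $\vartheta>0$ and $C\ge0$ and all $1\le j<p$:*

*(i) $2u_j=u_{j-1}+u_{j+1}$ where $g_j=0$;*

*(ii) $\vartheta\,\partial_ju_j+\mathcal C_j[u]\ge-C|u_j|$ where $g_j>0$.*

*Then every $u_j$ is nonnegative on the box.*

**Proof.** Choose $\ell>C/\vartheta$. Suppose that $\exp(-\ell\sum_ig_i)\,u_j(g)$ has a negative minimum over $j$ and $g$. Fix a minimizing $g$, and take the smallest minimizing $j$ at that point. Then $v_m=u_m-u_j\ge0$ for $0\le m\le p$, and $v_{j-1}>0$.

By (i), $g_j>0$. We may thus decrease $g_j$ within the box, and minimality gives $\partial_ju_j\le\ell u_j$.

For $i\le j<m$, the coefficient $\omega_{im}$ is positive, nondecreasing in $i$ and nonincreasing in $m$. Since $v_j=0$, summation by parts gives

$$\sum_{i\le j}\omega_{im}(v_i-v_{i-1})=-\omega_{1m}v_0-\sum_{i=1}^{j-1}(\omega_{i+1,m}-\omega_{im})v_i\le0,$$

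$$\sum_{m>j}\omega_{im}(v_m-v_{m-1})=\omega_{ip}v_p+\sum_{m=j+1}^{p-1}(\omega_{im}-\omega_{i,m+1})v_m\ge0 .$$

Thus $\mathcal C_j[u]\le0$. The left side of (ii) is then at most $\vartheta\ell u_j<-C|u_j|$, a contradiction. □

We apply the lemma to differences of vectors of partial sums $\nu_j=\phi_1+\dots+\phi_j$, where $\phi_i=\phi_m$ whenever $a_i=a_m$. Such differences satisfy (i). If two such vectors have the same total and $\mathcal E_j[\nu]\ge\mathcal E_j[\nu']$, their difference satisfies (ii), because $q_j$ is a polynomial. Hence, on any box,

$$\mathcal E_j[\nu]\ge\mathcal E_j[\nu']\ \text{ for all }j,\text{ wherever }g_j>0\quad\Longrightarrow\quad\nu_j\ge\nu_j'\ \text{ for all }j.\tag{A.2}$$

**Proof of Theorem 2.1.** By invariance, we may take $A$ diagonal as above. Conditioning on the eigenvalues of $B$, we may take $B$ to be a Haar conjugate of a fixed matrix. Assume first that $B$ is positive definite and $\beta<\infty$. Put

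$$M=A^{1/2}BA^{1/2},\qquad\phi_i=E[\Pi_k(M)_{ii}],\qquad\nu_j=\sum_{i\le j}\phi_i.$$

These functions are smooth, $\nu_p=k$, and $\phi_i=\phi_m$ whenever $a_i=a_m$.

*Step 1: $\mathcal E_j[\nu]\ge0$.* Increasing $g_j$ by $s$ replaces $M$ by $e^{sQ/2}Me^{sQ/2}$. Therefore

$$\partial_j\nu_j=E\,\mathcal H(Q).\tag{A.3}$$

Now let $a_i>a_m$ and $K=e_ie_m^\top-e_me_i^\top$. Replacing $B$ by $e^{sK}Be^{-sK}$ preserves its law. The derivative of $M$ at $s=0$ is $JM+MJ^\top$, where

$$J=A^{1/2}KA^{-1/2}=\frac{a_i+a_m}{2\sqrt{a_ia_m}}\,K+\frac{a_i-a_m}{2\sqrt{a_ia_m}}\,F_{im}.$$

By orthogonal equivariance, the direction $KM-MK$ changes $\Pi$ at rate $K\Pi-\Pi K$. Moreover,

$$\operatorname{tr}\{F_{im}(K\Pi-\Pi K)\}=-2(\Pi_{ii}-\Pi_{mm}).$$

The direction $F_{im}M+MF_{im}$ changes $\operatorname{tr}(F_{im}\Pi)$ at rate $2\mathcal H(F_{im})$. Since $E\operatorname{tr}(F_{im}\Pi)$ does not depend on $s$, we obtain

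$$\omega_{im}(\phi_i-\phi_m)=E\,\mathcal H(F_{im}).\tag{A.4}$$

By (A.3), (A.4), Lemma A.2 and the convexity of $q_j$,

$$2\partial_j\nu_j+\mathcal C_j[\nu]\ge E\,q_j(N)\ge q_j(\nu_j).$$

*Step 2: an exact solution.* Put $f_i=a_i/(a_i+t)$, $\psi_i=\langle f_i\rangle_k$ and $\bar\nu_j=\sum_{i\le j}\psi_i$. Then $\bar\nu_p=k$ by (2.2). For $m\ne i$,

$$a_m\frac{\partial\psi_i}{\partial a_m}=-\big(\langle f_if_m\rangle_k-\psi_i\psi_m\big).$$

By scale invariance, $\partial_j=-\sum_{m>j}a_m\,\partial/\partial a_m$. Hence

$$\partial_j\bar\nu_j=\sum_{i\le j<m}\big(\langle f_if_m\rangle_k-\psi_i\psi_m\big).$$

We also have $\omega_{im}(f_i-f_m)=f_i+f_m-2f_if_m$. Combining the two,

$$2\partial_j\bar\nu_j+\mathcal C_j[\bar\nu]=\sum_{i\le j<m}(\psi_i+\psi_m-2\psi_i\psi_m)=q_j(\bar\nu_j).$$

Thus $\mathcal E_j[\bar\nu]=0$. This computation is a logarithmic form of the Euler–Poisson equations for Dirichlet averages; see Carlson [3].

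*Step 3: conclusion.* By (A.2), $\nu_j\ge\bar\nu_j$ for all $j$. Hence

$$\sum_ih(a_i)(\phi_i-\psi_i)=\sum_{j<p}\{h(a_j)-h(a_{j+1})\}(\nu_j-\bar\nu_j)\ge0,\tag{A.5}$$

which is (2.5).

For singular $B$, apply this to $B+\eta I$ and let $\eta\downarrow0$. For finite $\beta$, the map $\Pi_k$ is continuous on matrices of rank greater than $k$. Finally let $\beta\to\infty$. Bounded convergence justifies both limits. □

### A.3. Random projectors and the proof of Proposition 3.2

Write $P=P_k(A)$, $N=\operatorname{tr}(QP)$ and $\nu_j^\circ=EN$. If $G=A^{1/2}Y$ moves with $\dot G=JG$, then

$$\dot P=(I-P)JP+PJ^\top(I-P).$$

The derivations of (A.3) and (A.4) therefore apply to $P$, with $\mathcal H(F)=\operatorname{tr}\{FPF(I-P)\}$. By (A.1) with $D=0$,

$$\partial_j\nu_j^\circ=E\|QPQ'\|^2,\qquad2\partial_j\nu_j^\circ+\mathcal C_j[\nu^\circ]=E\,q_j(N).\tag{A.6}$$

In particular $\mathcal E_j[\nu^\circ]=2\operatorname{Var}N\ge0$. The upper bound in (3.2) follows from (A.2) and (A.5).

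For the lower bound, let $\kappa$ and $\varepsilon$ be those of the given matrix, and work on the box whose upper corner is its vector of gaps. Every matrix in this box has condition number at most $\kappa$. Put

$$\nu_j^*=\frac{jk}p,\qquad\Delta=\frac{jk(p-j)(p-k)}{p^2}.$$

*The mean of $N$.* Let $z_r$ be the ordered eigenvalues of $(Y^\top AY)^{-1}Y^\top AQY$, and let $z_r^0$ be those of $Y^\top QY$. Then

$$N=\sum_rz_r,\qquad\|QPQ'\|^2=\|PQ(I-P)\|^2=\sum_rz_r(1-z_r).$$

Comparing Rayleigh quotients and applying the min–max theorem gives

$$z_r^0\le z_r\le\frac{\kappa z_r^0}{1+(\kappa-1)z_r^0}.\tag{A.7}$$

Thus $0\le z_r-z_r^0\le(1-1/\kappa)(1-z_r^0)$, and the difference vanishes when $z_r^0=0$. At most $\min(j,k)$ of the $z_r^0$ are nonzero, and $E\sum_rz_r^0=\nu_j^*$. Therefore

$$0\le\nu_j^\circ-\nu_j^*\le(1-1/\kappa)\{\min(j,k)-jk/p\}\le(1-1/\kappa)\sqrt\Delta.\tag{A.8}$$

*The variance of $N$.* Give the Grassmannian of unoriented $k$-planes the metric in which a velocity $\dot Y$ with $Y^\top\dot Y=0$ has length $\|\dot Y\|$. The first nonzero eigenvalue of its Laplacian is $2p$ [12]. Hence $\operatorname{Var}N\le E|\nabla N|^2/(2p)$.

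With $G^+$ the Moore–Penrose inverse of $G$,

$$|\dot N|=2\big|\operatorname{tr}\{PQ(I-P)A^{1/2}\dot YG^+\}\big|\le2\sqrt\kappa\,\|PQ(I-P)\|\,\|\dot Y\| .$$

By (A.7), $z_r(1-z_r)\le\kappa z_r^0(1-z_r^0)$. Since $(YY^\top)_{11}$ has the $\mathrm{Beta}(k/2,(p-k)/2)$ distribution,

$$E\sum_rz_r^0(1-z_r^0)=j(p-j)\,E[(YY^\top)_{12}^2]=\frac{p\Delta}{(p-1)(p+2)}.$$

These estimates give

$$\operatorname{Var}N\le\frac{2\kappa^2\Delta}{(p-1)(p+2)}.\tag{A.9}$$

*Comparison.* Let $\hat\nu=(1-\varepsilon)\nu^\circ+\varepsilon\nu^*$. The operator $\mathcal E_j[\nu]$ is affine apart from the term $-2\nu_j^2$, and $\mathcal E_j[\nu^*]=-2\Delta$. By (A.8) and (A.9),

$$\begin{aligned}\tfrac12\mathcal E_j[\hat\nu]&=(1-\varepsilon)\operatorname{Var}N-\varepsilon\Delta+\varepsilon(1-\varepsilon)(\nu_j^\circ-\nu_j^*)^2\\&\le\Delta\Big\{\frac{2(1-\varepsilon)\kappa^2}{(p-1)(p+2)}-\frac\varepsilon\kappa\Big\}=0 .\end{aligned}$$

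By (A.2), $\hat\nu_j\le\bar\nu_j$. Summation by parts as in (A.5) proves the lower bound in (3.2). □

### A.4. Properties of the constants

**Proof of Lemma 2.1.** Positivity of $\gamma_1$ and the value of $\sum_i\gamma_i$ are immediate. For $k=1$, the weights $\psi_i$ sum to one and increase strictly with $a_i$. Thus

$$s_1(A)=\sum_i\psi_i/a_i<p^{-1}\operatorname{tr}A^{-1}$$

unless $A$ is a multiple of $I$. This proves the last assertion.

It remains to show that $s_k(A)$ is convex in $k$. On $[0,\infty]$, put

$$x(t)=\sum_i\frac{a_i}{a_i+t},\qquad y(t)=\sum_i\frac1{a_i+t},$$

and let $\mu_0$ and $\mu_p$ be the point masses at $\infty$ and $0$. Then $\int x\,d\mu_k=k$ and $\int y\,d\mu_k=s_k$ for $0\le k\le p$.

The derivative

$$\frac{dy}{dx}=\frac{\sum_i(a_i+t)^{-2}}{\sum_ia_i(a_i+t)^{-2}}$$

is nonincreasing in $t$, since increasing $t$ shifts the normalized weights $(a_i+t)^{-2}$ toward larger $a_i$. As $x$ is decreasing in $t$, it follows that $y$ is a convex function of $x$.

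For $1\le k<p$, the signed measure $m=\mu_{k-1}+\mu_{k+1}-2\mu_k$ annihilates $1$ and $x$. On $(0,\infty)$, its density with respect to $\mu_k$ is $\alpha t+\alpha'/t-2$ for some $\alpha,\alpha'\ge0$. Any atoms at the endpoints are positive. Thus $m$ is negative on an open interval and nonnegative elsewhere.

Subtract from $y$ the affine function of $x$ that agrees with it at the ends of this interval. By convexity, the difference is nonpositive inside the interval and nonnegative outside. Hence $\int y\,dm\ge0$. □

**Proof of Lemma 3.1.** We first show that, in any dimension $p\ge2$ and for any positive definite $A$,

$$E\operatorname{tr}\{AP_2(A)\}\le2E\operatorname{tr}\{AP_1(A)\}.\tag{A.10}$$

By (A.6), which also holds for $k=p$,

$$4\partial_j\nu_j^\circ+\mathcal C_j[\nu^\circ]-(p-2j)\nu_j^\circ-jk=2E\sum_{i\le j<m}(P_{im}^2-P_{ii}P_{mm}).$$

The right side is zero for $k=1$ and nonpositive for $k=2$. Apply Lemma A.3 with $\vartheta=4$ to $u=2\nu^\circ|_{k=1}-\nu^\circ|_{k=2}$. Summation by parts then gives (A.10).

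Now fix $2\le r\le p$ and condition on the eigenvalue matrix $A$ of the invariant block $W_{[r]}$. In dimension $r$, the projector $I-P_{r-i}(A)$ has the law of $P_i(A^{-1})$. By (3.1),

$$b_r-b_{r-i}=E\operatorname{tr}\{A^{-1}P_i(A^{-1})\},\qquad i=1,2.$$

Thus (A.10) gives $\tau_{r-1}+\tau_r\le2\tau_r$. Also $\tau_1=E[1/W_{11}]>0$.

For the second assertion, condition on the eigenvalue matrix $A$ of $W$, and put $\xi=\det W_{[k+2]}/\det W_{[k+1]}$. The variable $\operatorname{tr}\{A(I-P_{k+1}(A))\}$ is distributed as the trace of the Schur complement of $W_{[k+1]}$ in $W$. Each of the $p-k-1$ diagonal entries of that complement is distributed as $\xi$. By the upper bound in (3.2), then (2.3) and (2.4),

$$(p-k-1)E[\xi\mid A]\le\operatorname{tr}\{A(I-\Psi_{k+1})\}=k\langle t\rangle_{k+1}=\frac{k(p-k-1)}{s_k(A)}.$$

Each diagonal entry of $(W_{[k+2]})^{-1}$ is distributed as $1/\xi$. Jensen's inequality therefore gives

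$$E\big[\operatorname{tr}(W_{[k+2]})^{-1}\mid A\big]\ge\frac{k+2}k\,s_k(A).$$

Taking expectations completes the proof. □

### A.5. Proof of Proposition 3.1

Let $\mathcal T$ be the group of lower triangular matrices with positive diagonal. Write $\Sigma=\Gamma\Gamma^\top$ and $W=T_0T_0^\top$ with $\Gamma,T_0\in\mathcal T$. By invariance, we may take $T=\Gamma T_0$. Any estimator based on $V$ can be written as $T^{-\top}C(T)T^{-1}$. Its loss is $\ell(C(T),T_0)$, where

$$\ell(C,T_0)=\operatorname{tr}(CT_0^{-1}T_0^{-\top})-\log\det C+\log\det W-p\ge0 .$$

Invariance under sign changes makes $E[T_0^{-1}T_0^{-\top}]$ diagonal. Its first $k$ diagonal entries sum to $b_k$, so it equals $\operatorname{diag}(\tau_i)$. The stated estimator thus has risk $R_*$.

The group $\mathcal T$ is solvable, hence amenable. Let $|\cdot|$ denote right Haar measure. By [8], for every compact $\mathcal K\subset\mathcal T$ and $\eta>0$ there is a compact $\mathcal F$ of positive measure with $|\mathcal F\mathcal K^{-1}|\le(1+\eta)|\mathcal F|$.

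Integrate the risk over $\Gamma\in\mathcal F\mathcal K^{-1}$, restrict to $T_0\in\mathcal K$, and substitute $T=\Gamma T_0$. This gives

$$(1+\eta)\sup_\Sigma R\ \ge\ \frac1{|\mathcal F|}\int_{\mathcal F}E[1_{\mathcal K}(T_0)\,\ell(C(T),T_0)]\,dT\ \ge\ \inf_CE[1_{\mathcal K}(T_0)\,\ell(C,T_0)].$$

With $\pi=\Pr(T_0\in\mathcal K)>0$, the infimum equals

$$\pi\log\det\big(\pi^{-1}E[1_{\mathcal K}(T_0)\,T_0^{-1}T_0^{-\top}]\big)+E[1_{\mathcal K}(T_0)\log\det W].$$

By (1.4), this tends to $R_*$ as $\mathcal K$ increases to $\mathcal T$. Let $\eta\downarrow0$. When $\det\Sigma=\det W=1$, as in Example 4.3, the same proof applies to the subgroup of determinant one. □
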